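# Bicriteria Clustering in Linear Time Takes Exactly 1, 3, 7, 12, 19, … Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a set of $n$ non-negative functions on a set $X$ of centers. The $k$-clustering problem asks for a set $Y$ of $k$ centers that minimizes $\sum_{f\in F}\min_{y\in Y}f(y)$. The framework of Feldman and Langberg turns a slow algorithm for this problem into a linear time one, which loses a factor $1+\varepsilon$ in cost and uses $k\log n$ centers. We ask how many centers are really needed when $F$ has coresets for *one* center, though possibly not for two.

The answer is the length $\sigma(k)$ of the shortest word on $k$ letters that contains every permutation as a subsequence. This sequence begins $1,3,7,12,19,28,39$ and is asymptotic to $k^2$. We prove the following.

- For every such family of bounded dimension, a polynomial time $\alpha$-approximation yields a linear time $(1+\varepsilon)\alpha$-approximation with $\sigma(k)$ centers.
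- For every $k\ge2$, approximation with $\sigma(k)-1$ centers is W[1]-hard with respect to the dimension. This holds even for the factor $2^n$, and even for squares of quadratic polynomials.
- The same number is the exact answer to a Helly-type piercing problem, with no complexity assumption.

## 1 Introduction

A coreset is a small weighted subset of the input whose cost is close to that of the whole input at every candidate solution. Coresets for fitting a single shape are common. For instance, they exist whenever the losses are non-negative polynomials of bounded degree in a bounded number of parameters. They often disappear when several shapes are fitted together: Har-Peled [Har04] showed this for two slabs in $\mathbb R^3$.

For such problems, Feldman and Langberg [FL11] gave a general bicriteria algorithm. It solves the problem on a small sample, discards the elements that are well served, and repeats. After $\log n$ rounds it has collected $k\log n$ centers of nearly optimal cost. The extra centers are the price paid for linear running time, and we determine the smallest possible price.

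### 1.1 This work

For a finite set or tuple $Y$ of centers, write
$$f(Y)=\min_{y\in Y}f(y),\qquad \mathrm{cost}(F,Y)=\sum_{f\in F}f(Y),\qquad \mathrm{opt}_k(F)=\min_{x\in X^k}\mathrm{cost}(F,x).$$
We assume that the last minimum is attained. An *$(\alpha,\beta)$-approximation* is a set $Y$ with $|Y|\le\beta$ and $\mathrm{cost}(F,Y)\le\alpha\,\mathrm{opt}_k(F)$. Here $\beta$ counts single centers, whereas [FL11] counts $k$-tuples. Our question is:

> Suppose that $F$ has coresets for one center. Does $k$-clustering have a linear time $(1+\varepsilon,\beta)$-approximation in which $\beta$ depends on $k$ alone? If so, what is the smallest such $\beta$?

Call a word over $[k]=\{1,\dots,k\}$ *universal* if each permutation of $[k]$ is a (not necessarily contiguous) subsequence of it. Examples are $121$ and $1213121$. Let $\sigma(k)$ be the least length of a universal word. We show that the answer is $\beta=\sigma(k)$.

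The problem of determining $\sigma(k)$ is due to Karp; see the survey [EV21]. Newey computed the seven values listed above. An elementary argument gives $\sigma(k)\ge k(k+1)/2$, and it is known [KK76, Tan22] that
$$k^2-k^{7/4+o(1)}\le\sigma(k)\le k^2-(5/2-o(1))k .$$
Our upper and lower bounds match for every $k$, including those for which $\sigma(k)$ is unknown.

Section 2 compares the results with earlier work, Section 3 describes the ideas, and Section 4 states the algorithm and the theorems. Complete proofs are in the appendix.

## 2 Concrete Contributions

### 2.1 General function families

**Bicriteria approximation.** We obtain a $((1+\varepsilon)\alpha,\sigma(k))$-approximation in $O(n)$ time from any polynomial time $\alpha$-approximation, regardless of its exponent (Theorem 4.4). Besides bounded dimension, we need only that weighted subsets of $F$ have non-trivial coresets for one center.

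For these families this improves on the $k\log n$ centers of [FL11]. Samples of size $n^{\Omega(1)}$ would shorten the loop of [FL11] to a constant number of rounds. However, that constant grows with the exponent of the slow algorithm, and hence typically with the dimension. Similarly, the covering algorithm of Brönnimann and Goodrich [BG95] uses $O(dk\log(dk))$ centers in VC-dimension $d$. Our number of centers is independent of $n$, $\varepsilon$, the dimension and the exponent.

### 2.2 Polynomial losses

**Upper bound.** Let the functions be polynomials of bounded degree that are non-negative on $X=[0,1]^D$. We compute a $(1+\varepsilon,\sigma(k))$-approximation with $O(n)$ algebraic operations, for each fixed $D$ (Theorem 4.5). No convexity and no bound on the coefficients is assumed. In comparison, the near-linear algorithms of [EV05, VX12a] for projective clustering use exactly $k$ flats, but require polynomially bounded integer coordinates.

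**Lower bound.** With one center fewer, even a $2^n$-approximation is W[1]-hard in $D$ (Theorem 4.6). The hard instances are mixtures of quadratic regressions, in which each loss is $q(x)^2$ with $\deg q\le2$. Under the randomized Exponential Time Hypothesis (ETH), linear time is already impossible in some fixed dimension. Cabello et al. [CGK+11] proved W[1]-hardness in the dimension for *exact* $k$-center problems. Our bound survives both approximation and additional centers.

### 2.3 Piercing

Danzer and Grünbaum [DG82] showed that $k$-pierceability of axis-parallel boxes in $\mathbb R^D$ cannot be checked on subfamilies of bounded size when $k,D\ge3$. We show that if all subfamilies up to a size depending on $k$ and $D$ can be pierced by $k$ points, then the whole family can be pierced by $\sigma(k)$ points, *in every dimension*. This holds for a general class of set systems, within which $\sigma(k)$ is best possible (Theorem 4.7).

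## 3 Novelties in proof techniques

**Splitting the outliers.** Replacing $f$ by $w$ copies of $f/w$ changes no cost. This device is used in [FL11] to build coresets. We apply it to the outliers of a robust median, with multiplicative updates as in Clarkson's algorithm [Cla95]. The result is an arbitrarily long constant-length sequence of good $k$-tuples. Each function is an outlier in only a bounded number of them, independent of the length.

**Universal words.** Coresets for one center imply that, among many centers, one is dominated by the others. This is an approximate form of bounded star number [HY15]. Ramsey's theorem, used as in [BM14], then gives a subsequence of tuples with the following behavior. For each function and each $l\in[k]$, the times at which the $l$th center is cheap essentially form an interval. These $k$ intervals cover almost all times, in an order that depends on the function. A choice of centers is a word over $[k]$, and it must catch every order. This is the source of both our upper and lower bounds.

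**From a constant factor to $1+\varepsilon$.** Domination loses a large constant factor. We confine this loss to a negligible part of the cost, without adding a center. The argument is a finite version of Kadec–Pełczyński subsequence splitting [KP62], combined with Dudley's packing argument [Dud78].

**One test against many wrong solutions.** For the lower bound we need a single linear form that exposes several incorrect solutions at once. Combining constraints to defeat a short list is familiar from [BK22, GRS24]. Our solutions are real vectors, so we use tests along the moment curve and vertex labels with no short linear relations. Exponentiation then creates the gap.

## 4 Framework overview

### 4.1 Dimension and domination

A *weighted list* is a list of positive multiples of functions in $F$, with repetitions allowed. We use the dimension of [FL11] in its weighted form, as in [VX12b].

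**Definition 4.1 (dimension).** We write $\dim(F)\le d$ if every weighted list $g_1,\dots,g_s$ with $s\ge2$ gives at most $s^d$ distinct sets $\{i: g_i(x)\le\rho\}$, over $x\in X$ and $\rho\ge0$.

**Definition 4.2 (domination).** Let $m\ge2$ and $C\ge1$. The set $F$ is *$(m,C)$-dominated* if every sequence $z_1,\dots,z_m\in X$ has an index $i$ such that
$$f(z_i)\le C\max_{j\ne i}f(z_j)\qquad\text{for all } f\in F .$$

Lemma 7.1 shows that coresets for one center imply this property.

**Definition 4.3 (solver).** Let $c\ge2$ be an integer. An *$(\alpha,c)$-solver* receives a weighted list $S$ and returns, in time $O(|S|^c)$, a tuple $x\in X^k$ with $\mathrm{cost}(S,x)\le\alpha\,\mathrm{opt}_k(S)$.

### 4.2 Bicriteria approximation

In the algorithm below, $T$ and $\nu$ are constants and $L$ is about $n^{1/(3c)}$. They are fixed in Sections 8 and 9.

> **Algorithm** SPLIT-BICRITERIA$(F,k,\varepsilon)$
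>
> 1. Set $w_f\leftarrow1$ for every $f\in F$.
> 2. For $t=1,\dots,T$:
>    - (a) Let $G$ be the multiset with $w_f$ copies of $f/w_f$ for every $f\in F$.
>    - (b) Draw $\nu$ independent samples, each of $L^3$ i.i.d. members of $G$, and run the solver on each. Let $x_t$ be the returned tuple with the least cost on its own sample.
>    - (c) Let $\rho_t\ge0$ be least such that at most $|G|/L$ members $g\in G$ have $g(x_t)>\rho_t$.
>    - (d) Let $O_t=\{f: f(x_t)>w_f\rho_t\}$. Set $w_f\leftarrow Lw_f$ for every $f\in O_t$.
> 3. Return the cheapest set of at most $\sigma(k)$ centers among the $kT$ entries of $x_1,\dots,x_T$.

We count an arithmetic operation or an evaluation $f(x)$ as one step.

**Theorem 4.4.** *Let $F$ be an $(m,C)$-dominated set of $n$ functions with $\dim(F)\le d$ and with an $(\alpha,c)$-solver. Let $0<\varepsilon<1$. With probability at least $9/10$, SPLIT-BICRITERIA$(F,k,\varepsilon/10)$ returns a $((1+\varepsilon)\alpha,\sigma(k))$-approximation. For fixed $d,m,C,c,k,\varepsilon$ it takes $O(n)$ time.*

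**Theorem 4.5.** *Let $F$ consist of $n$ polynomials of degree at most $\Delta$, with $B$-bit integer coefficients, that are non-negative on $X=[0,1]^D$. With probability at least $9/10$, a $(1+\varepsilon,\sigma(k))$-approximation can be computed in*
$$g(D,\Delta,k,\varepsilon)\cdot n\,(B+\log n)^{O(1)}$$
*bit operations. Here $g$ is computable and the exponent is an absolute constant.*

### 4.3 Optimality

**Theorem 4.6.** *Fix $k\ge2$. Let $F$ consist of $n$ squares of integer polynomials of degree at most two on $X=[0,1]^D$. It is W[1]-hard, with parameter $D$, to distinguish*
$$\mathrm{opt}_k(F)\le4n\qquad\text{from}\qquad \mathrm{opt}_{\sigma(k)-1}(F)>2^n\cdot4n .$$
*Under the randomized ETH, for every $c$ there is a fixed $D$ for which this cannot be done in time $O((\text{input length})^c)$.*

Call a family $\mathcal B$ of subsets of $X$ *$m$-dominated* if, among any $m$ points, one lies in every member of $\mathcal B$ that contains the others. Boxes in $\mathbb R^D$ are $(2D+1)$-dominated, since a bounding box is determined by at most $2D$ points.

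**Theorem 4.7.** *For all $m,k$ there is an $H$ with the following property. If every $H$ or fewer members of a finite $m$-dominated family can be pierced by $k$ points, then the family can be pierced by $\sigma(k)$ points. For $m\ge2k+1$, no $H$ allows $\sigma(k)$ to be replaced by $\sigma(k)-1$.*

**Remarks.** The constant in our running time comes from hypergraph Ramsey numbers and is of tower type. The lower bound uses coefficients with polynomially many bits. It shows that $\sigma(k)$ is optimal among bounds that depend on $k$ alone; particular families may need fewer centers.

Domination cannot be dropped from Theorem 4.4. Given $\beta$, apply Theorem 4.6 with $k=2\beta$ and regard each $k$-tuple as a single center. Since $\beta k<\sigma(k)$, it is W[1]-hard to approximate this *one*-center problem with $\beta$ centers. Yet for each $D$ it has bounded dimension and a polynomial time solver.

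# Appendix

## 5 Road map

- Section 6 relates universal words to coverings by intervals.
- Section 7 derives domination from coresets and from linear algebra.
- Section 8 analyzes the loop of SPLIT-BICRITERIA.
- Section 9 analyzes its last step and proves Theorem 4.4.
- Section 10 proves Theorems 4.5 and 4.7.
- Section 11 proves Theorem 4.6.

Throughout, $\sigma=\sigma(k)$, and $x_{t,l}$ is the $l$th entry of the tuple $x_t$.

## 6 Universal words

The first lemma is used for the upper bounds, and the second for the lower bounds.

**Lemma 6.1.** *Let $\omega_1\cdots\omega_\sigma$ be universal. For all $\chi_0,\dots,\chi_\sigma\in[k]$ there are indices $i'<i\le i''$ with $\chi_{i'}=\omega_i=\chi_{i''}$.*

**Proof.** Suppose not. We construct positions $0=i_0<i_1<\dots<i_k\le\sigma$ and distinct letters $\pi_1,\dots,\pi_k$. For each $j$, the positions $i_1,\dots,i_j$ will be the leftmost embedding of $\pi_1\cdots\pi_j$ in $\omega$. Moreover, none of these $j$ letters will occur in $\chi$ at a position $\ge i_j$.

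Given $i_{j-1}$, put $\pi_j=\chi_{i_{j-1}}$. This is a new letter, so $\pi_1\cdots\pi_j$ is a prefix of a permutation and thus a subsequence of $\omega$. Hence $\pi_j$ occurs in $\omega$ after position $i_{j-1}$. Let $i_j$ be its first such occurrence. By our supposition, with $i'=i_{j-1}$ and $i=i_j$, the letter $\pi_j$ does not occur in $\chi$ at a position $\ge i_j$.

After $k$ steps no letter is left for $\chi_{i_k}$, a contradiction. ∎

**Lemma 6.2.** *Let $A_1,\dots,A_k\subseteq[Q]$ with $\sum_l|A_l|<\sigma$. There are possibly empty intervals $I_l\subseteq[Q]\setminus A_l$, for $l\in[k]$, whose union misses at most $k-1$ elements of $[Q]$, all lying in $\bigcup_lA_l$.*

**Proof.** Sort the pairs $(a,l)$ with $a\in A_l$ by $a$, breaking ties arbitrarily, and read off the letters $l$. This word is shorter than $\sigma$, so some permutation $\pi$ is not a subsequence of it.

Put $b_0=0$. Let $b_i$ be the least element of $A_{\pi_i}$ that exceeds $b_{i-1}$, or $Q+1$ if there is none. If $b_k\le Q$, then $b_1<\dots<b_k$ would exhibit $\pi$ as a subsequence. So $b_k=Q+1$, and the intervals $I_{\pi_i}=\{b_{i-1}+1,\dots,b_i-1\}$ are as required. ∎

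## 7 From coresets to domination

**Lemma 7.1.** *Suppose that every weighted list $g_1,\dots,g_m$ has weights $w_1,\dots,w_m\ge0$, at least one of them zero, such that*
$$\tfrac12\sum_ig_i(x)\le\sum_iw_ig_i(x)\le\tfrac32\sum_ig_i(x)\qquad\text{for all }x\in X.$$
*Then $F$ is $(m,6m)$-dominated.*

**Proof.** Otherwise there are $z_1,\dots,z_m$ and, after scaling, a weighted list with $g_i(z_i)=1$ and $g_i(z_j)<1/(6m)$ for $j\ne i$. The upper inequality at $z_j$ gives $w_j<3$ for every $j$. Choose $i$ with $w_i=0$. The lower inequality at $z_i$ gives $1/2<3m/(6m)$, a contradiction. ∎

In particular, coresets of size $o(s)$ for weighted lists of length $s$ suffice.

**Lemma 7.2.** *If $F$ lies in an $M$-dimensional vector space of functions on $X$, then $F$ is $(M+1,M)$-dominated and $\dim(F)=O(M)$.*

**Proof.** Evaluations at any $M+1$ centers satisfy a non-trivial relation $\sum_i\gamma_if(z_i)=0$, valid for all $f\in F$. An index that maximizes $|\gamma_i|$ satisfies Definition 4.2.

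Now identify each function with its coefficient vector in $\mathbb R^M$. The sets in Definition 4.1 are cut out by halfspaces, so there are $s^{O(M)}$ of them. ∎

## 8 From $\varepsilon$-approximations to robust medians

**Theorem 8.1 ([VC71]).** *Suppose that a family of ranges has at most $\Pi$ traces on any $2s$ points, and that $s\ge2/\eta^2$. Then an i.i.d. sample of size $s$ estimates the probabilities of all ranges within $\pm\eta$, except with probability at most $4\Pi e^{-\eta^2s/8}$.*

Let $0<\varepsilon\le1/10$, and let $T$ be any constant. Put
$$\nu=\lceil(2/\varepsilon)\ln(20T)\rceil,\qquad L=\max\{L_0,\lceil n^{1/(3c)}\rceil\},\qquad s=L^3 .$$
Here $L_0\ge2^T$ is an integer constant such that every $L\ge L_0$ satisfies $L\ge2/\varepsilon^2$ and
$$4(2L^3)^{dk}e^{-\varepsilon^2L/8}\le\frac1{20T\nu}.\tag{1}$$

**Lemma 8.2.** *The loop of SPLIT-BICRITERIA takes $O(n)$ time and has the following properties.*

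1. *Every $f\in F$ belongs to at most $3c+1$ of the sets $O_t$.*
2. *With probability at least $9/10$, every $t$ satisfies*
$$\mathrm{cost}(F\setminus O_t,x_t)\le\frac{1+\varepsilon}{1-\varepsilon}\,\alpha\,\mathrm{opt}_k(F).$$

**Proof.** We store $G$ through the weights $w_f$. Sampling takes $O(n+\nu s\log n)=O(n)$ time per round. Each call to the solver takes $O(s^c)=O(n)$ time. The value $\rho_t$ is found by weighted selection in $O(n)$ time.

*Part 1.* The weights that are multiplied by $L$ sum to at most $|G|/L$, so $|G|$ at most doubles in each round. Therefore $w_f\le2^Tn\le L^{3c+1}$ at the end.

*Part 2.* Fix a round and condition on the earlier ones. Let $x^*$ be optimal for $F$. The sets $G$ and $F$ have the same cost at every tuple, so a sample $S$ has $\mathbb E\,\mathrm{cost}(S,x^*)=s\,\mathrm{opt}_k(F)/|G|$. By Markov's inequality, this cost is at most $1+\varepsilon$ times its expectation with probability at least $\varepsilon/2$. Hence, except with probability $(1-\varepsilon/2)^\nu\le1/(20T)$, the chosen sample $S$ satisfies
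$$\mathrm{cost}(S,x_t)\le(1+\varepsilon)\,\alpha\,s\,\mathrm{opt}_k(F)/|G|.\tag{2}$$

A range $\{g:g(x)\le\rho\}$ with $x\in X^k$ is a union of $k$ ranges of single centers. These ranges therefore have at most $(2s)^{dk}$ traces on $2s$ functions. By Theorem 8.1 and (1), all $\nu$ samples estimate them within $\varepsilon/L$, except with probability $1/(20T)$. Assume that both events hold.

Let $p_G(\rho)$ and $p_S(\rho)$ be the fractions of $G$ and $S$ on which $g(x_t)>\rho$. For $0\le\rho<\rho_t$ we have $p_G(\rho)>1/L$, and so $p_S(\rho)\ge(1-\varepsilon)p_G(\rho)$. Thus
$$\mathrm{cost}(F\setminus O_t,x_t)\le\sum_{g\in G}\min\{g(x_t),\rho_t\}=|G|\int_0^{\rho_t}p_G(\rho)\,d\rho\le\frac{|G|}{(1-\varepsilon)s}\,\mathrm{cost}(S,x_t).$$
Combine this with (2) and take a union bound over the $T$ rounds. ∎

The bound $3c+1$ does not depend on $T$. We are therefore free to choose $T$ in terms of it.

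## 9 From robust medians to bicriteria approximations

### 9.1 A constant factor

**Lemma 9.1.** *For all $k,m,r$ there is an $R=R(k,m,r)$ with the following property. Let $F$ be $(m,C)$-dominated, and let $x_1,\dots,x_R\in X^k$. Then there is a set $Y$ of at most $\sigma$ entries of these tuples such that:*

1. *For every $l\in[k]$, the set $Y$ contains some $x_{t,l}$.*
2. *For all $f\in F$ and $\rho\ge0$, if $f(x_t)>\rho$ for at most $r$ indices $t$, then $f(Y)\le C\rho$.*

**Proof.** Color each $m$-set $\{t_1<\dots<t_m\}\subseteq[R]$ by $(j_1,\dots,j_k)$, where $j_l$ is the least index that satisfies Definition 4.2 for $x_{t_1,l},\dots,x_{t_m,l}$. There are at most $m^k$ colors. By Ramsey's theorem, for large $R$ there is a set of $(\sigma+1)(km+r)+\sigma$ indices whose $m$-subsets all have one color $(j_1,\dots,j_k)$. Divide it, in increasing order, into
$$B_0,\ p_1,\ B_1,\ p_2,\ \dots,\ p_\sigma,\ B_\sigma,$$
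where each $B_i$ is a block of $km+r$ indices and each $p_i$ is a single index. Let $\omega$ be a universal word of length $\sigma$, and put
$$Y=\{x_{p_i,\omega_i}:1\le i\le\sigma\}.$$
Part 1 holds because $\omega$ contains every letter.

Fix $f$ and $\rho$ as in Part 2. Call $t$ *$l$-good* if $f(x_{t,l})\le\rho$. At least $km$ indices of $B_i$ are good for some letter. So there is a letter $\chi_i$ such that $B_i$ has at least $m$ indices that are $\chi_i$-good.

By Lemma 6.1 there is an $i$ such that, for $l=\omega_i$, the index $p_i$ is both preceded and followed by $m$ indices that are $l$-good. Take $j_l-1$ of the earlier ones, $p_i$ itself, and $m-j_l$ of the later ones. The color of this $m$-set gives $f(x_{p_i,l})\le C\rho$. ∎

### 9.2 The factor $1+\varepsilon$

The next lemma is Dudley's packing argument [Dud78] in our notation.

**Lemma 9.2.** *For all $d$ and $0<\theta\le1$ there is an integer $K(d,\theta)$ with the following property. Let $\dim(F)\le d$, and let $u_f\ge0$ for each $f\in F$. Then $X$ can be partitioned into at most $K(d,\theta)$ classes such that any $z,z'$ in one class satisfy*
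$$\sum_f\big|\min\{f(z),u_f\}-\min\{f(z'),u_f\}\big|\le\theta\sum_fu_f .$$

**Proof.** Assume $\sum_fu_f>0$, and draw $(f,\rho)$ uniformly from $\{(f,\rho):0<\rho<u_f\}$. The left side, divided by $\sum_fu_f$, is the probability that exactly one of $f(z),f(z')$ is at most $\rho$. This is a pseudometric on $X$.

Suppose that $N\ge2$ centers have pairwise distances above $\theta/2$. With positive probability, $s=\lceil(4/\theta)\ln N\rceil$ independent pairs $(f_i,\rho_i)$ distinguish all of them. Definition 4.1, applied to the list $f_i/\rho_i$, gives $N\le s^d$. This bounds $N$ in terms of $d$ and $\theta$. Now assign every center to a nearest member of a maximal such set. ∎

**Theorem 9.3.** *For all $d,m,C,k,r$ and $0<\varepsilon<1$ there is a $T$ with the following property. Let $F$ be $(m,C)$-dominated with $\dim(F)\le d$. Let $x_1,\dots,x_T\in X^k$ and $O_1,\dots,O_T\subseteq F$. Suppose that each $f$ lies in at most $r$ of the sets $O_t$, and that $\mathrm{cost}(F\setminus O_t,x_t)\le V$ for all $t$. Then some set $Y$ of at most $\sigma$ entries of these tuples has $\mathrm{cost}(F,Y)\le(1+\varepsilon)V$.*

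**Proof.** Put $R=R(k,m,r+1)$, $\delta=\varepsilon/(k+2+2CR^2)$ and $J=\lceil1/\delta\rceil$. Define
$$\lambda_0=1,\qquad K_i=K(d,\delta\lambda_i/C)^k,\qquad\lambda_{i+1}=\delta\lambda_i/K_i .$$
Choose $T$ so that $T\ge R^2K_i$ and $T\ge Cr/(\delta\lambda_i)$ for all $i<J$.

*Choosing thresholds.* Let $a_t(f)=f(x_t)$ if $f\notin O_t$, and $a_t(f)=0$ otherwise. Give $F\times[0,\infty)$ the product of counting measure and Lebesgue measure. The set
$$A_t=\{(f,\rho):\rho<a_t(f)\}$$
has measure at most $V$. Let $\phi$ be the average of the indicators of $A_1,\dots,A_T$. Since $\int\phi\le V$, some $i<J$ satisfies
$$\int_{\{\lambda_{i+1}<\phi\le\lambda_i\}}\phi\le\delta V.\tag{3}$$
Fix this $i$. For each $f$, the set $\{\rho:\phi(f,\rho)>\lambda_i\}$ is an interval $[0,y_f)$. Markov's inequality gives $\sum_fy_f\le V/\lambda_i$.

*Choosing similar tuples.* Apply Lemma 9.2 with $u_f=Cy_f$ and $\theta=\delta\lambda_i/C$. Group the indices $t$ by the classes of the $k$ entries of $x_t$. There are at most $K_i$ groups. For $t,t'$ in one group and every $l$,
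$$\sum_f\big|\min\{f(x_{t,l}),u_f\}-\min\{f(x_{t',l}),u_f\}\big|\le\delta V.\tag{4}$$

Pick a group $I$ with probability $p_I=|I|/T$. Then pick $t_1,\dots,t_R$ independently and uniformly from $I$. Two given draws coincide with probability at most $K_i/T$, so all are distinct with probability at least $1/2$. Since $t_1$ is uniform in $[T]$,
$$\mathbb E\sum_{f\in O_{t_1}}u_f\le\frac rT\cdot\frac{CV}{\lambda_i}\le\delta V.\tag{5}$$

*Bounding the overlaps.* Let $b_f$ be the second largest of $a_{t_1}(f),\dots,a_{t_R}(f)$. Then $\sum_f(b_f-y_f)_+$ is the measure of the part of $\{\phi\le\lambda_i\}$ that is covered at least twice by $A_{t_1},\dots,A_{t_R}$.

Let $\phi_I$ be the average of the indicators of $A_t$ over $t\in I$. Thus $\sum_Ip_I\phi_I=\phi$ and $\int\phi_I\le V$. A point is covered by two given draws with probability $\sum_Ip_I\phi_I^2$. We integrate this quantity over two regions.

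- Where $\lambda_{i+1}<\phi\le\lambda_i$, it is at most $\phi$. By (3), its integral there is at most $\delta V$.
- Where $\phi\le\lambda_{i+1}$, it is at most $\lambda_{i+1}\sum_I\phi_I$. Its integral there is at most $\lambda_{i+1}K_iV\le\delta V$.

Summing over the pairs of draws gives
$$\mathbb E\sum_f(b_f-y_f)_+\le R^2\delta V.\tag{6}$$
By (5) and (6), there are *distinct* $t_1,\dots,t_R$ in one group with
$$\sum_{f\in O_{t_1}}u_f+C\sum_f(b_f-y_f)_+\le2(1+CR^2)\delta V.\tag{7}$$

*Selecting the centers.* Let $Y$ be given by Lemma 9.1 for these $R$ tuples. For each $f$, at most $r+1$ of the tuples have $f(x_{t_j})>b_f$: at most $r$ with $f\in O_{t_j}$, and at most one other. Hence $f(Y)\le Cb_f$, which implies
$$f(Y)\le\min\{f(Y),u_f\}+C(b_f-y_f)_+ .\tag{8}$$
For each $l$, the set $Y$ contains the $l$th entry of a tuple in the group of $t_1$. Applying (4) once for each $l$ yields
$$\sum_f\min\{f(Y),u_f\}\le\sum_f\min\{f(x_{t_1}),u_f\}+k\delta V\le V+\sum_{f\in O_{t_1}}u_f+k\delta V .$$
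Together with (7) and (8), this gives
$$\mathrm{cost}(F,Y)\le V+(k+2+2CR^2)\delta V=(1+\varepsilon)V.\qquad∎$$

**Proof of Theorem 4.4.** Put $\varepsilon'=\varepsilon/10$. Take $T$ from Theorem 9.3 with $r=3c+1$ and accuracy $\varepsilon'$. By Lemma 8.2, with probability at least $9/10$ one of the sets examined in Step 3 has cost at most
$$\frac{(1+\varepsilon')^2}{1-\varepsilon'}\,\alpha\,\mathrm{opt}_k(F)\le(1+\varepsilon)\,\alpha\,\mathrm{opt}_k(F).$$
Step 3 examines a constant number of sets, each in $O(n)$ time. ∎

## 10 Applications: polynomial losses and piercing

### 10.1 Polynomial losses

We use the following standard fact [BPR06]. Consider a first-order formula over the reals with boundedly many variables and polynomials, bounded degrees, and $B$-bit integer coefficients. One can decide whether it is satisfiable in $O(B^{O(1)})$ bit operations, with an absolute exponent. Within the same bound one finds a satisfying real algebraic point, of bounded degree and $O(B)$ bits.

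**Proof of Theorem 4.5.** Lemma 7.2 applies with $M=\binom{D+\Delta}{\Delta}$. It remains to give an exact solver.

For a weighted list $g_1,\dots,g_s$ and two centers $z,z'$, the set $\{i:g_i(z)\le g_i(z')\}$ is cut from the coefficient vectors by a halfspace. All halfspace cuts can be listed in $s^{O(M)}$ steps. The partition of the list induced by a $k$-tuple, with ties going to the least index, is determined by $\binom k2$ such cuts. We thus list $s^{O(Mk^2)}$ partitions, one of which is optimal. For each partition we add up the polynomials in each part and minimize the sum over $[0,1]^D$. We return the best tuple found.

Theorem 4.4 now applies with $\alpha=1$ and $c=O(Mk^2)$. All weights are powers of $L$ with bounded exponent, so all sums have $O(B+\log n)$-bit coefficients. Every minimization, and every comparison of values or costs, is an instance of the fact above. This gives the stated bit complexity. ∎

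### 10.2 Piercing

We use standard facts on VC-dimension [Mat02, Chapter 10]. A family of VC-dimension below $m$ has at most $(N+1)^m$ traces on $N$ points, and its dual has VC-dimension below $2^m$. Boolean combinations of a bounded number of ranges keep the VC-dimension bounded. Finally, there are $\eta$-nets of size bounded in terms of $\eta$ and the VC-dimension. The combination of nets and duality below follows [AK92].

**Proof of Theorem 4.7.** An $m$-dominated family $\mathcal B$ shatters no $m$ points. Say that a tuple $x\in X^k$ *misses* $B$ if none of its entries lies in $B$. The ranges $\{B:x\text{ misses }B\}$ then have VC-dimension bounded in terms of $m$ and $k$.

Put $r=3m$ and $R=R(k,m,r)$. Let $L$ be a large integer, and let $H$ bound the size of a $(1/L)$-net for these ranges. For any distribution on $\mathcal B$, a tuple that pierces such a net misses measure at most $1/L$. By the minimax theorem, some distribution on tuples misses each $B$ with probability at most $1/L$. By Theorem 8.1, for large $L$ there is a list of $L^3$ tuples in which each $B$ is missed by at most a $2/L$ fraction.

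As $B$ varies, there are at most $(kL^3+1)^m$ possible sets of list positions that miss it. A random set of $R$ positions contains more than $r$ elements of one of these sets with probability at most
$$(kL^3+1)^m(2R/L)^{3m+1}.$$
This is below $1$ for large $L$. So there are $R$ tuples such that each $B$ is missed by at most $r$ of them. The indicator functions of the sets $X\setminus B$ are $(m,1)$-dominated. Lemma 9.1 with $\rho=0$ gives $\sigma$ points that pierce $\mathcal B$.

For the lower bound, let $X=[k]\times[Q]$ with $Q>(k-1)H$. Let $\mathcal B$ consist of all sets $\bigcup_l\{l\}\times I_l$, where the $I_l$ are intervals whose union misses at most $k-1$ elements of $[Q]$.

Among $2k+1$ points, three share their first coordinate, and the middle one lies in every member that contains the other two. So $\mathcal B$ is $(2k+1)$-dominated. For any $H$ members, some $a\in[Q]$ is missed by none of their unions, and the $k$ points $(l,a)$ pierce them. By Lemma 6.2, any set of fewer than $\sigma$ points is avoided by a member of $\mathcal B$. ∎

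## 11 From cliques to clustering

We reduce from Multicolored Clique, which is W[1]-hard with parameter $h$ [FHRV09]. The input is a graph whose vertex set $[N]$ is partitioned into $V_1,\dots,V_h$. The question is whether some clique has one vertex in each part. Put
$$b=2\sigma,\qquad M=2b\sigma,\qquad p=b(b+1).$$
These constants depend only on $k$, and we may assume $h\ge b$.

### 11.1 Linear tests

Fix an integer $\Lambda\ge p\,M!\,M^b$, depending only on $k$, with the following interpolation property. If a real polynomial of degree below $b$ has absolute value at most $1$ at $b$ points of $[M]$, then its coefficients have absolute value at most $\Lambda$. Put $Z=4\Lambda N^p$, and give each vertex $v$ the label
$$\theta(v)=\sum_{i=1}^p(vZ)^i .$$

**Lemma 11.1.** *Let $\xi\in\mathbb Z^N$ be non-zero, with at most $p$ non-zero entries and $\sum_v|\xi_v|\le\Lambda$. Then $|\sum_v\xi_v\theta(v)|\ge Z$.*

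**Proof.** The sum equals $\sum_{i=1}^pd_iZ^i$, where $d_i=\sum_v\xi_vv^i$ and $|d_i|<Z$. By the Vandermonde determinant, some $d_i$ is non-zero. Considering the least such $i$ shows that the sum is a non-zero multiple of $Z$. ∎

In particular, distinct labels differ by more than $2\Lambda$.

A *test* is a pair $\kappa=(J,\tau)$, where $J=\{j_0<\dots<j_{b-1}\}\subseteq[h]$ and $\tau\in[M]$. For $a\in\mathbb R^h$ define
$$\ell_\kappa(a)=\sum_{i<b}\tau^ia_{j_i},\qquad W_\kappa=\Big\{\sum_{i<b}\tau^i\theta(v_i):\ v_i\in V_{j_i}\text{ pairwise adjacent}\Big\}.$$
Then $W_\kappa\subseteq[Q]$ for $Q=bM^b\theta(N)=N^{O_k(1)}$. We say that $a$ *passes* $\kappa$ if the rounded value $\lfloor\ell_\kappa(a)+1/2\rfloor$ lies in $W_\kappa$.

**Lemma 11.2.** *If there is no multicolored clique, then for any $\sigma$ or fewer vectors in $\mathbb R^h$ there is a test that none of them passes.*

**Proof.** Call a pair $\{j,j'\}$ *sound* for $a$ if $a_j$ and $a_{j'}$ are within $\Lambda$ of the labels of adjacent vertices of $V_j$ and $V_{j'}$, respectively. A real number is within $\Lambda$ of at most one label. Since there is no clique, every vector has an unsound pair. Choose a $b$-set $J$ that contains an unsound pair for each of the given vectors.

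We claim that each given vector $a$ passes fewer than $2b$ of the $M$ tests $(J,\tau)$. Since $M=2b\sigma$, this proves the lemma.

Suppose that $a$ passes for all $\tau$ in a set $P$ of size $2b$, with witnesses $(v^\tau_0,\dots,v^\tau_{b-1})$. For $P'\subseteq P$ of size $b+1$ and $\tau\in P'$, put
$$\gamma_\tau=M!\Big/\prod_{\tau'\in P'\setminus\{\tau\}}(\tau-\tau').$$
The denominator divides $(\tau-1)!\,(M-\tau)!$, so $\gamma_\tau$ is a non-zero integer with $|\gamma_\tau|\le M!$. By the formula for divided differences,
$$\sum_{\tau\in P'}\gamma_\tau\tau^i=0\qquad(0\le i<b).\tag{9}$$
Hence $\sum_{\tau\in P'}\gamma_\tau\ell_{(J,\tau)}(a)=0$, and therefore
$$\Big|\sum_{\tau\in P'}\sum_{i<b}\gamma_\tau\tau^i\theta(v_i^\tau)\Big|\le(b+1)M!<Z .$$
By Lemma 11.1, the total coefficient of every vertex in this sum is zero. The parts are disjoint, so for all $i$ and all $v\in V_{j_i}$,
$$\sum_{\tau\in P':\,v_i^\tau=v}\gamma_\tau\tau^i=0.\tag{10}$$

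Suppose that $v_i^\tau$ is not constant on $P$, and let $v$ be one of its values. Split $P$ according to whether $v_i^\tau=v$. Form $P'$ from $b$ elements of a larger side and one element $\tau_0$ of the other. By (9), the sum in (10) equals $\pm\gamma_{\tau_0}\tau_0^i\ne0$, a contradiction.

So all witnesses equal one tuple $(v_0,\dots,v_{b-1})$. The polynomial $\sum_i\tau^i(a_{j_i}-\theta(v_i))$ in $\tau$ has absolute value at most $1/2$ on $P$. Hence $|a_{j_i}-\theta(v_i)|\le\Lambda$ for all $i$. Every pair in $J$ is then sound for $a$, contrary to the choice of $J$. ∎

### 11.2 From tests to polynomials

**Proof of Theorem 4.6.**

*Variables.* We use variables $\zeta_1,\dots,\zeta_h$ and $e_1,\dots,e_k$. For each test $\kappa$ we build the monomial $\Pi_\kappa=\prod_{i<b}\zeta_{j_i}^{\tau^i}$ one factor at a time. Each partial product gets a new variable $y$ and a constraint polynomial $y-y'\zeta_j$, where $y'$ represents the previous partial product. Call the last variable $u_\kappa$, and add one more variable $u'_\kappa$. The total number $D$ of variables depends only on $h$ and $k$, and is polynomial in $h$.

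Let $\Gamma\ge4D$ be an integer, to be chosen later. Let $\mathcal E$ consist of the constraint polynomials above, the polynomials $u_\kappa u'_\kappa-\Gamma^{-Q}$, and $e_1+\dots+e_k-1$.

*Functions.* A *clause* consists of a test $\kappa$ and integer intervals $I_l=[s_l,t_l]\subseteq[Q]$, for $l\in[k]$, whose union contains $W_\kappa$. An empty interval is written $[1,0]$. For each clause put
$$q=\sum_{l=1}^ke_l\big(\Gamma^{s_l}u_\kappa+\Gamma^{Q-t_l}u'_\kappa\big),\qquad f=q^2+\sum_{g\in\mathcal E}(\Gamma^{2Q+1}g)^2 .$$
We first analyze these sums of squares, and then replace them by single squares.

*If there is a clique* $v_1,\dots,v_h$, put $a_j=\theta(v_j)$ and $\zeta_j=\Gamma^{-a_j}$. Give the partial products their correct values, so that $u_\kappa=\Gamma^{-\ell_\kappa(a)}$, and put $u'_\kappa=\Gamma^{\ell_\kappa(a)-Q}$. All these values lie in $[0,1]$. Letting $e$ range over the $k$ unit vectors gives $k$ centers at which all of $\mathcal E$ vanishes.

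For each clause, the number $\ell_\kappa(a)\in W_\kappa$ lies in some $I_l$. At the $l$th center we then have
$$0\le q=\Gamma^{s_l-\ell_\kappa(a)}+\Gamma^{\ell_\kappa(a)-t_l}\le2 .\tag{11}$$

*If there is no clique*, let $Y\subseteq[0,1]^D$ with $|Y|<\sigma$. We find a clause with
$$f(Y)\ge\Gamma/(64k^2).\tag{12}$$
If some $g\in\mathcal E$ has $|g|>\Gamma^{-2Q}$ at a center, then $f>\Gamma^2$ there for every clause. We may ignore such centers.

At any other center, $u_\kappa\ge u_\kappa u'_\kappa\ge\Gamma^{-Q}/2$ for each $\kappa$. Since all variables lie in $[0,1]$, the errors along a product add up to
$$|u_\kappa-\Pi_\kappa|\le D\Gamma^{-2Q}\le u_\kappa/2 .$$
Thus all $\Pi_\kappa$, and hence all $\zeta_j$, are positive. Define $a\in\mathbb R^h$ by $\zeta_j=\Gamma^{-a_j}$. Then
$$u_\kappa\ge\tfrac14\Gamma^{-\ell_\kappa(a)},\qquad u'_\kappa\ge\tfrac14\Gamma^{\ell_\kappa(a)-Q}.$$
Assign to the center a *type* $l$ with $e_l\ge1/(2k)$. At this center every clause satisfies
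$$q\ge\frac1{8k}\big(\Gamma^{s_l-\ell_\kappa(a)}+\Gamma^{\ell_\kappa(a)-t_l}\big).\tag{13}$$

By Lemma 11.2, some test $\kappa$ is passed by none of these vectors $a$. Let $A_l$ be the set of rounded values of $\ell_\kappa(a)$, over the centers of type $l$, that lie in $[Q]$. The sets $A_l$ avoid $W_\kappa$ and have total size below $\sigma$. So the intervals of Lemma 6.2 cover $W_\kappa$, and with $\kappa$ they form a clause.

For a center of type $l$, the rounded value of $\ell_\kappa(a)$ lies outside $I_l$. One of the exponents in (13) is therefore at least $1/2$. This proves (12).

*Single squares.* Write $f=\sum_{i<E}q_i^2$, where $q_0=q$ and $E=|\mathcal E|+1$. Each $q_i$ is an integer polynomial of degree at most two. Let $F$ consist of the functions
$$f_\tau=\Big(\sum_{i<E}\tau^iq_i\Big)^2,\qquad\tau\in[E\sigma],$$
over all clauses. Their number $n$ does not depend on $\Gamma$. If there is a clique, then (11) gives $\mathrm{opt}_k(F)\le4n$.

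If there is no clique, take any $Y$ with $|Y|<\sigma$ and a clause satisfying (12). Some $y\in Y$ attains the minimum $f_\tau(Y)$ for at least $E$ values of $\tau$. Lagrange interpolation at these values gives
$$f(y)\le K'\cdot\mathrm{cost}(F,Y),\qquad\text{where } K'=E^3(1+E\sigma)^{2E}.$$
Hence $\mathrm{cost}(F,Y)\ge\Gamma/(64k^2K')$. For $\Gamma=512\,k^2DK'n2^n$ this exceeds $2^n\cdot4n$.

*Size of the reduction.* There are at most $M\binom hb(Q+1)^{2k}$ clauses, and each coefficient has $O(Q\log\Gamma)$ bits. The reduction therefore takes $(hN)^{O_k(1)}$ time, and $D$ depends only on $h$ and $k$. This proves W[1]-hardness.

Finally, 3-colorability of a graph with $n_0$ vertices reduces to Multicolored Clique with $N\le h3^{\lceil n_0/h\rceil}$. Split the vertices into $h$ groups, list the proper colorings of each group, and join compatible colorings. An algorithm with exponent $c\ge1$ in the corresponding dimension $D$ would decide 3-colorability in time $O(3^{O_k(c)\,n_0/h})$. For a sufficiently large constant $h$, this contradicts the randomized ETH [IPZ01]. ∎
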